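# A universality theorem for class reweighting in adversarial training with unrestricted models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods protect the weakest class in adversarial training by adjusting class weights in response to class-wise robust errors. We ask how these errors can depend on the weights when the model is unrestricted, the $\ell_\infty$ attack is exact, and the adversarial cross-entropy is minimized globally. The dependence can be arbitrary within a sharp range. Fix $k\ge4$ classes, a level $\alpha\in(0,1/2)$, a compact set of weights with all entries in $(0,1/3)$, and any continuous map from this set to $[\alpha,2\alpha]^k$. We construct a finite high-dimensional dataset, with optimal worst-class error close to $\alpha$, on which the errors of every minimizer follow this map to any given accuracy.

We derive two consequences in the same setting. A scheme that searches such weights using approximate class-wise errors and losses can need exponentially many training runs to exceed 3% robust accuracy, although some weights give every class 50%. Class focused online learning (CFOL), with small step-sizes and full retraining, can have a class with robust accuracy $O(1/k)$ at every late iterate, although one model has robust error $O(1/k)$ on all classes.

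## 1 Introduction

Adversarial training (Madry et al., 2018) leaves some classes much less robust than others. A common remedy is to raise the weight of the classes that currently perform badly (Xu et al., 2021; Pethick et al., 2023; Li & Liu, 2023). In CFOL, proposed by Pethick et al., the model is trained as usual while a bandit algorithm updates the weights from its zero-one robust errors.

The guarantee for CFOL concerns an ensemble of iterates and assumes a mistake bound. Its authors report that one model is enough in their experiments, and they also observe non-monotone class accuracies during training. Whether one model can be trusted depends on a more basic question: *how do the robust errors of the trained model respond to the class weights?*

For clean training of an unrestricted model the answer is classical. Minimizing weighted cross-entropy gives the weighted Bayes classifier. In the absence of ties, the error vector is then the gradient of a concave function of the weights, and raising the weight of a class never hurts that class.

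We show that this structure is lost under adversarial perturbations. Throughout, models are unrestricted, attacks are exact, training reaches a global minimum, and errors are measured on the training distribution. The effects we find therefore do not come from limited capacity, poor optimization or overfitting.

Our contributions are as follows.

- **Universality.** On compact sets of weights with entries in $(0,1/3)$, every continuous map into $[\alpha,2\alpha]^k$, with $\alpha<1/2$, is approximately the error response of some finite dataset whose optimal worst-class error is about $\alpha$ (Theorem 1). Neither end of the interval can be extended.
- **Good weights can be hard to find.** Among these weights, a scheme that sees only approximate class-wise errors and losses can need $2^{\Omega(k)}$ training runs to find a good choice (Theorem 2).
- **One model is not enough for CFOL.** For large $k$, small step-sizes and full retraining, there is a dataset with optimal worst-class error $O(1/k)$ on which, with high probability, every late iterate has worst-class error $1-O(1/k)$ (Theorem 3).

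For contrast, a standard argument shows that the weights converge under decreasing step-sizes in two nearby settings: clean training without ties, and adversarial training with cross-entropy feedback (Proposition 2).

## 2 Related work

**Reweighting as a game.** No-regret updates of group weights underlie group distributionally robust optimization (Sagawa et al., 2020) and the methods above. For nonconvex objectives they give guarantees for a mixture of iterates (Chen et al., 2017), even where the last iterate is the one deployed (Wang et al., 2022). Cotter et al. (2019) study the non-zero-sum game that arises when the model minimizes a surrogate and the weights track the true error. CFOL is a game of this kind.

**Unrestricted robust classifiers.** Bhagoji et al. (2021) express the optimal adversarial cross-entropy for two classes as a convex program on a conflict graph. Dai et al. (2023) describe the multiclass feasible set, and García Trillos & García Trillos (2025) treat general losses. Our Lemma 1 comes from this line of work. The program is the proportional fairness problem of Kelly et al. (1998), whose language of prices we borrow.

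Convex surrogates are known to be inconsistent for the robust error (Meunier et al., 2022; Frank & Niles-Weed, 2023). Those results show that a surrogate can fail at one fixed weighting. We prescribe the errors of all classes at all weightings in a compact set at once.

**Universality of price dynamics.** Scarf (1960) showed that price adjustment in a market can cycle. Sonnenschein (1973), Mantel (1974) and Debreu (1974) then showed that aggregate excess demand is essentially arbitrary. Their theorem is the model for our statement, with class weights in place of prices, although the proof is different. Cycles and universality are also known for regularized learning in games (Mertikopoulos et al., 2018; Andrade et al., 2021). There all players move gradually, whereas our model best responds exactly.

## 3 Problem formulation and preliminaries

**Notation.** We write $\Delta_k$ for the probability simplex, $e_y$ for its vertices, and $[x]_a^b=\min\{\max\{x,a\},b\}$. Logarithms are natural. Let
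$$\mathcal P_k=\{p\in\Delta_k:\ 0<p_y<1/3\text{ for all }y\}.$$

A *dataset* is a finite set of examples $v=(x_v,y_v)\in\mathbb R^d\times[k]$ with masses $\mu_v>0$ that sum to one in each class. Perturbations lie in $\mathcal S=[-1,1]^d$; other radii follow by scaling. A *model* is any Borel map $f:\mathbb R^d\to\Delta_k$. It predicts a label of largest probability, with ties broken arbitrarily.

The *confidence* of $f$ on an example and its adversarial cross-entropy on a class are
$$c_v(f)=\inf_{\delta\in\mathcal S}f_{y_v}(x_v+\delta),\qquad L_y(f)=-\sum_{v:\,y_v=y}\mu_v\log c_v(f).$$
An example is *lost* if some perturbation of it is misclassified. The robust error $R_y(f)$ is the mass of the lost examples of class $y$, and
$$\mathrm{OPT}=\inf_f\max_yR_y(f).$$
For positive weights $p$, adversarial training returns any element of
$$\mathcal M(p)=\operatorname*{argmin}_f\ \langle p,L(f)\rangle .$$
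This set is nonempty by Lemma 1.

CFOL updates the weights with Exp3 (Auer et al., 2002). We study it with full retraining in each round, which idealizes a model that adapts much faster than the weights.

> **Algorithm 1: CFOL with full retraining.** The parameters are $\gamma\in(0,1)$ and deterministic step-sizes $\eta_t>0$. Start from $w^0=0$. In round $t=0,1,\dots$:
>
> 1. Set $q^t=\operatorname{softmax}(w^t)$ and $p^t_y=\gamma/k+(1-\gamma)q^t_y$.
> 2. Train any $f^t\in\mathcal M(p^t)$.
> 3. Draw $y^t\sim p^t$ and an example of that class. Set $E^t=1$ if $f^t$ loses it, and $E^t=0$ otherwise.
> 4. Set $w^{t+1}=w^t+\eta_t(E^t/p^t_{y^t})\,e_{y^t}$.

The sign in step 4 is the one that moves weight toward classes with large error.

## 4 Main results

Our main theorem prescribes the response of all class-wise errors to the weights. All proofs are in the appendices.

**Theorem 1.** *Let $k\ge4$, $\alpha\in(0,1/2)$ and $\varepsilon>0$. Let $K\subset\mathcal P_k$ be compact and let $F:K\to[\alpha,2\alpha]^k$ be continuous. There is a dataset, in some dimension $d$, with $|\mathrm{OPT}-\alpha|\le\varepsilon$ such that for every $p\in K$, every $f\in\mathcal M(p)$ and every class $y$,*
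$$|R_y(f)-F_y(p)|\le\varepsilon\qquad\text{and}\qquad|L_y(f)-3\alpha\log2|\le\varepsilon .$$

For example, the error of each class can rise from about $\alpha$ to about $2\alpha$ as its own weight increases. The second inequality says that the class-wise training losses can stay almost constant while this happens. For $k=10$ and $\gamma=0.8$, one of the settings of Pethick et al., all weights available to CFOL lie in $\mathcal P_k$.

The following elementary bound explains the range of $F$.

**Proposition 1.** *For every dataset, positive $p$, $f\in\mathcal M(p)$ and model $g$, we have $\langle p,R(f)\rangle\le2\langle p,R(g)\rangle$.*

Theorem 1 would therefore be false for a constant $F$ above $2\alpha$. It would also be false for a constant below $\alpha$, by the definition of OPT. Some cap on the weights is needed as well, since a constant model $g$ gives $\langle p,R(f)\rangle\le2(1-\max_yp_y)$. We do not claim that $1/3$ is the best cap.

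The proof has three ingredients.

1. A bundle of $k$ examples of equal mass, one per class, has a total weight that does not depend on $p$. From bundles we build a dataset in which *probe* examples have confidence exactly $1/2$ for every $p\in K$.
2. A short path of light bundles exerts a small force that is a ramp function of $p$. Sums of ramps approximate any continuous function up to a constant.
3. Arranging the heavy bundles on a $k$-dimensional torus lets these forces tip the probes of each class independently.

### 4.1 Searching for good weights

A *reweighting scheme on $K$ with tolerance $\varepsilon$* chooses weights in $K$ adaptively and possibly at random. For each choice $p$, some $f\in\mathcal M(p)$ is trained, and the scheme receives a report of $R(f)$ and $L(f)$ that is accurate to within $\varepsilon$ in each entry. It has no other access to the data or the models.

**Theorem 2.** *Let $k\ge4$ be even, $\alpha\in(0,1/2)$ and $\varepsilon>0$. Let $K\subset\mathcal P_k$ be a compact neighbourhood of the uniform weights. For every reweighting scheme on $K$ with tolerance $\varepsilon$ and $T$ training runs, there are a dataset and valid reports such that:*

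1. *for some $p^\circ\in K$, every $f\in\mathcal M(p^\circ)$ has $\max_yR_y(f)\le\alpha+\varepsilon$;*
2. *with probability at least $1-T/\binom k{k/2}$, every model trained by the scheme has $\min_yR_y(f)\ge2\alpha-\varepsilon$.*

The figures in the abstract correspond to $\alpha=0.49$ and any $\varepsilon\le0.01$.

### 4.2 The last iterate of CFOL

Proposition 1 controls only a weighted average, so a class with small weight can do far worse. Theorem 1 lets us steer CFOL so that there is always such a class.

**Theorem 3.** *For every $k\ge1000$ there are a dataset with $\mathrm{OPT}\le200/k$ and constants $\zeta,\tau_0>0$, depending on $k$, with the following property. Let $\delta\in(0,1)$. Run Algorithm 1 with $\gamma=1/2$, for finitely or infinitely many rounds, with $\sum_t\eta_t^2\le\zeta\delta$. Then with probability at least $1-\delta$,*
$$\max_yR_y(f^t)\ge1-\frac{480}k\qquad\text{in every round $t$ with }\sum_{i<t}\eta_i\ge\tau_0 .$$

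For $T$ rounds with the constant step-size $\sqrt{\zeta\delta/T}$, this covers all but the first $O(\sqrt T)$ iterates. For $\eta_t=\eta_0/(t+1)$ with small $\eta_0$, it covers all but finitely many. The failing class keeps changing, so there is no conflict with guarantees for an ensemble of iterates. The theorem does not exclude a good model during the initial phase.

### 4.3 When the last iterate converges

Either of two changes restores convergence. The argument is the usual one for stochastic mirror ascent, and we include it to locate the cause of the failure. In part (a), losses and errors are expectations under the class distributions.

**Proposition 2.** *Run Algorithm 1 with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.*

*(a) Suppose that $\mathcal S=\{0\}$ and that the classes have densities $\varphi_y$. Suppose that for every positive $p$ the maximizer of $p_y\varphi_y(x)$ over $y$ is almost surely unique under each class. Then almost surely $p^t$ converges and*
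$$\lim_t\max_yR_y(f^t)\le\frac{\mathrm{OPT}}{1-\gamma}.$$

*(b) On any dataset with $\mathcal S=[-1,1]^d$, replace $E^t$ by the adversarial cross-entropy of $f^t$ on the sampled example. Then almost surely $p^t$ converges and*
$$\limsup_t\max_yR_y(f^t)\le\frac{2\,\mathrm{OPT}\log k+1/(k-1)}{(1-\gamma)\log2}.$$

On the dataset of Theorem 3, changing only the feedback thus lowers the limiting worst-class error from $1-O(1/k)$ to $O(\log k/k)$.

## 5 Conclusion

Training on cross-entropy while reweighting by zero-one error is harmless for clean, unrestricted classification without ties. Under adversarial perturbations, the same combination admits any continuous response between the optimal error and twice that error, on compact sets of weights in $\mathcal P_k$. Any general justification of it for a single late model must therefore use further assumptions on the data or the model.

Our datasets are worst-case constructions. Their size and dimension are at least exponential in $k$, and the probes have confidence close to $1/2$. It remains open whether the same holds in fixed dimension, and which natural assumptions on the data restore convergence.

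## Appendix A. Universality

### A.1 Preliminaries and notation

The *weight* of an example is $m_v=p_{y_v}\mu_v$. A *conflict set* is a nonempty set of examples with distinct labels whose cubes $x_v+\mathcal S$ have a common point. Consider the program
$$\max_{c>0}\ \sum_vm_v\log c_v\quad\text{subject to}\quad\sum_{v\in C}c_v\le1\ \text{ for every conflict set }C.\tag{1}$$
It has a unique solution by strict concavity. By the KKT conditions, a feasible $c$ is optimal if and only if there are *prices* $\lambda_C\ge0$, supported on the tight constraints, with
$$m_v/c_v=\sum_{C\ni v}\lambda_C\qquad\text{for all }v.\tag{2}$$

**Lemma 1** (cf. Bhagoji et al., 2021; Dai et al., 2023). *Let $c$ solve (1). Then $\mathcal M(p)$ is nonempty and consists of the models with $c(f)=c$. Under each of them:*

1. *an example with $c_v>1/2$ is not lost;*
2. *an example $v$ is lost if it lies in a tight conflict set containing some $u$ with $c_u>c_v$.*

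*Proof.* Evaluating a model at a common point of the cubes shows that $c(f)$ satisfies the constraints. Conversely, let $c$ be feasible. At a point $z$, give label $y$ the probability $\max\{c_v:y_v=y,\ z\in x_v+\mathcal S\}$, or zero if this set is empty. These probabilities sum to at most one. Spreading the remainder uniformly gives a model with $c(f)\ge c$. Together with uniqueness, this proves the description of $\mathcal M(p)$.

Claim 1 is immediate. At a common point $z$ of a tight conflict set, $f_{y_u}(z)=c_u$ for each member $u$, which gives claim 2. ∎

**Lemma 2.** *Take a finite graph with labelled vertices in which adjacent vertices have different labels. Its vertices can be placed in some $\mathbb R^d$ so that the conflict sets are exactly the cliques.*

*Proof.* Use one coordinate per vertex. Coordinate $u$ of $x_v$ is $0$ if $u=v$, is $3/2$ if $u$ is adjacent to $v$, and is $3$ otherwise. Adjacent vertices are at $\ell_\infty$ distance $3/2$ and all other pairs are at distance $3$. Two cubes therefore meet exactly when their vertices are adjacent. Axis-parallel cubes that meet pairwise have a common point. ∎

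**Lemma 3.** *Let $\rho^1,\dots,\rho^j\in\Delta_k$ satisfy $\sum_i\rho^i_y\le1$ for all $y$. There are random labels with these laws that are always pairwise distinct.*

*Proof.* The hypothesis gives $j\le k$. Add $k-j$ equal rows to the matrix with rows $\rho^i$ to make it doubly stochastic. By the Birkhoff–von Neumann theorem, it is the mean of a random permutation matrix. Take the first $j$ values of the permutation. ∎

The next lemma produces the ramps.

**Lemma 4.** *Fix $b\in(0,1)$ and $m_1,m_2,m_3>0$. Maximize $\sum_im_i\log c_i$ subject to $b+c_1\le1$, $c_1+c_2\le1$ and $c_2+c_3\le1$. The price of the first constraint is $[P-D]_0^P$, where*
$$P=\frac{m_1}{1-b},\qquad D=\frac{m_2}b-\frac{m_3}{1-b}.$$

*Proof.* The solution is unique, and it determines the three prices through $\lambda_3=m_3/c_3$, $\lambda_2=m_2/c_2-\lambda_3$ and $\lambda_1=m_1/c_1-\lambda_2$. In each case below the stated point is feasible, and its prices are nonnegative and vanish on slack constraints.

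- If $D\le0$, take $c_1=1-b$, $c_2=m_2/(m_2+m_3)\le b$ and $c_3=1-c_2$. Then $\lambda_2=0$ and $\lambda_1=P$.
- If $0\le D\le P$, take $c_1=c_3=1-b$ and $c_2=b$. Then $\lambda_2=D$ and $\lambda_1=P-D$.
- If $D\ge P$, take $c_2=m_2/(m_1+m_2+m_3)\ge b$ and $c_1=c_3=1-c_2$. Then $\lambda_1=0$. ∎

### A.2 Proof of Theorem 1

**Step 1: the target.** Fix an integer $n\ge\max\{2,3/\varepsilon\}$ and put $g_y(p)=F_y(p)/\alpha-1\in[0,1]$. Let $r$ range over $\{0,\dots,n-1\}^k$, with addition modulo $n$.

Introduce two *hubs* $A_r$ and $B_r$ for each $r$. Call $A_r$ and $B_{r+e_y}$ *$y$-partners*. Every hub $H$ has exactly one $y$-partner $H^y$ for each $y$. Define
$$\Phi_p(r)=\sum_{y=1}^k\sum_{i=0}^{r_y-1}\bigl(i-ng_y(p)\bigr),\qquad\beta^*_{A_r}(p)=\Phi_p(r),\qquad\beta^*_{B_r}(p)=-\Phi_p(r).$$
Then
$$-\beta^*_{A_r}-\beta^*_{B_{r+e_y}}=r_y-ng_y(p)\qquad\text{whenever }r_y\ne n-1.\tag{3}$$
On vectors indexed by hubs, define
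$$(\mathcal A_p\beta)_H=8\beta_H+4\sum_yp_y(\beta_H+\beta_{H^y}).$$

A *ramp* is a function $[\ell(p)]_0^a$ with $a>0$ and $\ell$ linear. On $\Delta_k$ every affine function is linear. By Cybenko (1989), linear combinations of the functions $[\ell(p)]_0^1$ with $\ell$ affine are uniformly dense in the continuous functions on a compact set. Moreover $-[\ell]_0^a=[a-\ell]_0^a-a$, so all coefficients can be given the same sign at the cost of a constant. For each hub we can therefore choose a constant $\kappa_H$ and a finite sum of ramps $\phi_H$ with
$$\bigl|\kappa_H-\phi_H(p)-(\mathcal A_p\beta^*(p))_H\bigr|\le1\qquad\text{for all }p\in K.\tag{4}$$

**Step 2: the dataset.** A *bundle* consists of $k$ pairwise nonadjacent examples, one with each label. Its total weight can be any linear function of $p$ with positive coefficients, including any positive constant. A *unit* is a bundle or a single example. To *join* two units is to add all edges between their examples that have different labels.

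For a small $\sigma>0$, build the following graph.

- Each hub $H$ is a bundle of constant weight $1/2+\sigma\kappa_H/4$. Partners are joined.
- For each $(y,r)$, a *probe* with label $y$ and mass $1$ is joined to $A_r$ and $B_{r+e_y}$.
- Each probe is joined to its own *leaf*, a single example with mass $\sigma^2$ and a different label.
- For each ramp $[\ell]_0^a$ in $\phi_H$, a path $H-T_1-T_2-T_3$ is attached to $H$. Its three new bundles have weights
$$\tfrac34\sigma a,\qquad\tfrac14\sigma\bigl(M+a-\ell(p)\bigr),\qquad\tfrac34\sigma M.$$

The constant $M>0$ is large enough that the masses within each $T_2$ are positive and within a factor of two of each other. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\sigma\to0$ with everything else fixed, uniformly in $p\in K$.

Multiply all masses by $\alpha/n^k$. In each class, the probes then have mass $\alpha$, the hubs have mass $\alpha+O(\sigma)$, and the leaves and paths have mass $O(\sigma)$. Since $2\alpha<1$, we can complete each class with an isolated example. Embed the graph by Lemma 2.

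Program (1) separates over connected components, and isolated examples have confidence one. A common scaling of the masses does not change its solution, so Steps 3 and 4 use the unscaled masses.

**Step 3: the reduced program.** First restrict (1) to vectors that are constant on each bundle. This gives a program of the same form with one variable per unit. Its maximal cliques are the probe triangles, the leaf edges and the path edges, and we keep only these constraints. Write $c_s$ for the optimal value at a probe $s$ and $b_H$ for that at a hub.

Suppose for a moment that the leaves and paths are deleted and the hubs have weight $1/2$. Then the solution is $c_s=1/2$ and $b_H=1/4$. Indeed, the price $2p_y$ on the triangle of each probe with label $y$ satisfies (2), because $\sum_y2p_y=2$. Call this the limit program.

Giving all leaves and path bundles the value $1/2$ extends this point to a feasible point of the reduced program. Its objective is the limit optimum up to $O(\sigma)$. All terms of the objective are nonpositive, so each $\log b_H$ is bounded, and the optimal probe and hub values are $O(\sigma)$-optimal for the limit program. That program is strongly concave, uniformly over $K$. Hence
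$$c_s=\tfrac12+o(1),\qquad b_H=\tfrac14+o(1).$$

A leaf has only one constraint, so its edge is tight and has price $O(\sigma^2)$. By (2), the triangle of a probe $s$ with label $y$ has price
$$\lambda_s=p_y/c_s-O(\sigma^2)=2p_y+o(1).\tag{5}$$
This is positive, so the triangle is tight. Write $b_H=1/4+\sigma\beta_H$. If $s$ is joined to $H$ and $H^y$, then
$$c_s=\tfrac12-\sigma(\beta_H+\beta_{H^y}).\tag{6}$$

The KKT conditions on each path are those of Lemma 4 with $b=b_H$. At $b=1/4$, our weights give $P=\sigma a$ and $D=\sigma(a-\ell(p))$, so the first edge has price $\sigma[\ell(p)]_0^a$. By continuity in $b$, the paths charge $H$ a total price of $\sigma(\phi_H(p)+o(1))$.

Let $s(y)$ be the probe with label $y$ that is joined to $H$. Equation (2) at $H$ reads
$$\frac{1/2+\sigma\kappa_H/4}{b_H}=\sum_y\frac{p_y}{c_{s(y)}}+\sigma\phi_H(p)+o(\sigma).$$
Subtract $2=\sum_y2p_y$ from both sides, use (6), and divide by $\sigma$. This gives
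$$\frac2{b_H}\beta_H+\sum_y\frac{2p_y}{c_{s(y)}}(\beta_H+\beta_{H^y})=\kappa_H-\phi_H(p)+o(1).$$
Write the left side as $(\mathcal A'\beta)_H$. Then $\mathcal A'=\mathcal A_p+o(1)$, and (4) gives $\|\mathcal A'(\beta-\beta^*)\|_\infty\le1+o(1)$.

For any vector $x$, at a hub where $|x_H|$ is largest, each $x_H+x_{H^y}$ is zero or has the sign of $x_H$. Hence $\|\mathcal A'x\|_\infty\ge7\|x\|_\infty$ for small $\sigma$, and so $\|\beta-\beta^*\|_\infty\le1/4$. By (3) and (6), a probe $s=(y,r)$ with $r_y\ne n-1$ satisfies
$$\bigl|c_s-\tfrac12-\sigma\bigl(r_y-ng_y(p)\bigr)\bigr|\le\sigma/2.\tag{7}$$

**Step 4: the reduced solution solves (1).** It is feasible, because every clique of examples lies over a clique of units and uses each unit at most once. It remains to distribute the reduced prices over cliques of examples.

The *label distribution* of a bundle is the vector of the weights of its examples, normalized to sum to one. Equation (2) holds for every example if each bundle's total price is shared according to its label distribution. This distribution is $p$ for hubs and for the bundles $T_1$ and $T_3$. For $T_2$ its entries are at most $2p_y$.

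A leaf edge is already an edge between examples. The two label distributions on a path edge sum to at most $3p_y<1$ at each label. Couple them by Lemma 3, and spread the price of the edge according to the coupling.

For the triangles, fix a hub $H$ and put $\Lambda_H=\sum_y\lambda_{s(y)}$ and $\rho_y=\lambda_{s(y)}/\Lambda_H$. By (5), $\rho=p+o(1)$. Since $K$ is a compact subset of $\mathcal P_k$, we have $\rho_y+2p_y\le1$ for small $\sigma$. Lemma 3 gives distinct labels $(Y,J,J')$ with laws $(\rho,p,p)$. Swap $J$ and $J'$ with probability $1/2$, and let $\pi^H_y$ be the law of $J$ given $Y=y$. Then
$$\pi^H_y(y)=0,\qquad\pi^H_y(j)\le\tfrac12,\qquad\sum_y\rho_y\pi^H_y(j)=p_j .$$

For a probe $s$ with label $y$ and hubs $H,H^y$, couple $\pi^H_y$ and $\pi^{H^y}_y$ by Lemma 3. This selects a random triangle of examples with three distinct labels. Spread $\lambda_s$ according to its law. The example of $H$ with label $j$ then receives $\sum_y\lambda_{s(y)}\pi^H_y(j)=\Lambda_Hp_j$, which is its correct share.

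Every clique that receives a positive price is tight, because the constraint on its units is tight. So (2) holds and the reduced solution is optimal.

**Step 5: errors and losses.** Let $f\in\mathcal M(p)$ and return to the scaled masses. Each hub example lies in a tight triangle with a probe of larger confidence, so it is lost by Lemma 1. A probe with $c_s>1/2$ is not lost. A probe with $c_s<1/2$ is lost through its tight leaf edge.

By (7), a probe $(y,r)$ with $r_y\ne n-1$ is lost if $r_y\le ng_y(p)-1$, and is not lost if $r_y\ge ng_y(p)+1$. The fraction of lost probes in class $y$ is thus within $3/n$ of $g_y(p)$. Since $F_y=\alpha+\alpha g_y$,
$$|R_y(f)-F_y(p)|\le3\alpha/n+O(\sigma)\le\varepsilon$$
for small $\sigma$.

The leaves have confidence $1/2+o(1)$. The path confidences, listed in the proof of Lemma 4, are bounded away from zero. Hence
$$L_y(f)=\alpha\log2+\alpha\log4+o(1)=3\alpha\log2+o(1).$$

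Finally, the probes and isolated examples have pairwise disjoint cubes. One model therefore loses none of them, and $\mathrm{OPT}\le\alpha+O(\sigma)$.

For the reverse bound, group each probe $(y,r)$ with the examples of label $y+1$ (modulo $k$) in its two hubs. These $kn^k$ groups are disjoint. In each group, every model loses either the probe or both hub examples. Its average class error is therefore at least $\alpha-O(\sigma)$, and so $\mathrm{OPT}\ge\alpha-O(\sigma)$. Taking $\sigma$ small completes the proof. ∎

### A.3 Proof of Proposition 1

Let $I$ be the set of examples that $g$ does not lose, and write $m(\cdot)$ for total weight. A conflict set contains at most one member of $I$, so the indicator of $I$ satisfies the constraints of (1). First-order optimality of the solution $c$ gives $\sum_{v\in I}m_v/c_v\le\sum_vm_v=1$. Hence
$$m\bigl(\{v\in I:c_v\le\tfrac12\}\bigr)\le\sum_{v\in I}m_v\Bigl(\frac1{c_v}-1\Bigr)\le1-m(I)=\langle p,R(g)\rangle .$$
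By Lemma 1, every example lost by $f$ lies in this set or outside $I$. ∎

### A.4 Proof of Theorem 2

Choose $a>0$ so that $K$ contains all $N=\binom k{k/2}$ probability vectors with entries $1/k\pm a$. For each such vector $p^\circ$, apply Theorem 1 to
$$F_y(p)=\alpha+\alpha\min\{1,\|p-p^\circ\|_\infty/a\}\qquad(y\in[k]).$$
This gives claim 1. Report the errors as $F_y(p)$ and the losses as $3\alpha\log2$, which is valid by Theorem 1.

The $N$ open balls $\{p:\|p-p^\circ\|_\infty<a\}$ are disjoint. Outside the ball of the true $p^\circ$, the report is a constant that does not depend on $p^\circ$, and all errors are at least $2\alpha-\varepsilon$.

Fix the randomness of the scheme, and consider the $T$ weights it chooses when it always receives this constant report. They meet at most $T$ of the balls. For every other $p^\circ$, the actual run makes these same choices and never enters the ball. Averaging over $p^\circ$ and the randomness of the scheme gives a $p^\circ$ for which claim 2 holds. ∎

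## Appendix B. Convergence analysis

### B.1 Proof of Theorem 3

Three classes will form a slow clock. The clock makes one *driver* class after another heavy, and each heavy driver causes its *victim* class to be misclassified. A victim is hit too rarely for CFOL to raise its weight.

**The response.** Put
$$\alpha=160/k,\qquad N=\lfloor(k-3)/2\rfloor,\qquad h=1+\log k.$$
Classes $1,2,3$ form the clock. The others are drivers $d_j$ and victims $v_j$ for $j\in\mathbb Z_N$, with at most one spare class. We use the coordinates $u_y=w_y-w_3=\log(q_y/q_3)$. They are functions of $p$, since $q_y=2p_y-1/k$.

Write $(u_1,u_2)$ in polar coordinates about $(-1/20,0)$, with radius $\varrho$ and angle $2\pi\theta/N$, where $\theta\in\mathbb R/N\mathbb Z$. Initially $\varrho=1/20$. Let $K$ be the set of weights with
$$|\varrho-1/20|\le1/40\qquad\text{and}\qquad u_y\in[-\infty,1/5]\ \text{ for }y\ge4.$$
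This set is compact. On it $|u_1|,|u_2|\le1/5$, so $q_y\le e^{1/5}/(1+2e^{-1/5})<1/2$ for all $y$. Thus $K\subset\mathcal P_k$.

Let $X(u_1,u_2)$ be the planar vector field given in polar form by $\dot\varrho=-\nu(\varrho-1/20)$ and $\dot\theta=\nu$. Choose $\nu>0$ so that
$$\|X\|_\infty\le\alpha/2\ \text{ on }K,\qquad4h\nu\le\alpha/8,\qquad1/\nu\ge h+1.$$
Let $U_j(\theta)$ equal $0$ when $|\theta-j|\le1/2$, equal $-h$ when $|\theta-j|\ge1$, and be linear in between. Here distances are taken on the circle. Define
$$(F_1,F_2)=\bigl(\tfrac32\alpha,\tfrac32\alpha\bigr)+X,\qquad F_3=\tfrac32\alpha,\qquad F_{d_j}=\tfrac32\alpha+\tfrac12\alpha\bigl[10(U_j(\theta)-u_{d_j})\bigr]_{-1}^1,$$
and $F_y=\alpha$ for all other classes. This map is continuous on $K$, takes values in $[\alpha,2\alpha]^k$, and is uniformly continuous as a function of $u$.

**The dataset.** Apply the construction of Theorem 1 with a small $\varepsilon\le20/k$. Each class has an isolated example of mass greater than $1-3\alpha$. For each $j$, move mass $20/k$ of class $d_j$ and mass $1-3\alpha$ of class $v_j$ from their isolated examples to the two ends of a new isolated edge.

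The solution on the other components is unchanged. A model that favours the victim on each new edge shows that $\mathrm{OPT}\le\alpha+\varepsilon+20/k\le200/k$.

On a new edge the confidences are proportional to the weights, so the strictly heavier end is kept and the other is lost. Say that $v_j$ is *hit* if its end is lost. This requires
$$\frac{20}k\,p_{d_j}\ge(1-3\alpha)\,p_{v_j},\tag{8}$$
and it is certain if the inequality is strict. For $k\ge1000$, inequality (8) implies $p_{d_j}\ge26p_{v_j}>1/k$. A hit therefore requires
$$u_{d_j}>u_{v_j}\qquad\text{and}\qquad u_{d_j}>-\log k.\tag{9}$$

**Removing the noise.** Place round $t$ at time $\sum_{i<t}\eta_i$. Let $z$ be the continuous path that starts at zero and has velocity $R(f^t)$ between rounds $t$ and $t+1$.

At the times of the rounds, each coordinate of $w-z$ is a martingale whose increments have variance at most $2k\eta_t^2$. Fix a small $\xi>0$ and put $\zeta=\xi^2/(2k^2)$. By Doob's maximal inequality and a union bound, all these martingales stay in $[-\xi,\xi]$ with probability at least $1-\delta$. We work on this event.

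Since also $\eta_t\le\xi$, the path $\bar u_y=z_y-z_3$ is always within $4\xi$ of the current $u_y$. From now on, $\varrho$ and $\theta$ refer to $\bar u$.

Consider the time until $\bar u$ first leaves the region
$$|\varrho-1/20|\le1/80,\qquad\bar u_y\le3/20\ \text{ for }y\ge4.$$
For small $\xi$, the weights lie in $K$ during this time. Hence
$$\dot{\bar u}_y=F_y(\bar u)-\tfrac32\alpha+(\text{mass of class $y$ lost on a new edge})+\epsilon_y .$$
By choosing $\varepsilon$ and $\xi$ small after $\nu$, we can make $|\epsilon_y|$ as small as we wish, and in particular at most $\alpha/8$.

**The clock.** The clock classes lie on no new edge. For small enough $|\epsilon_y|$, the radial field therefore keeps $|\varrho-1/20|\le1/160$, and $\dot\theta\in[\nu/2,2\nu]$.

**The drivers.** A driver loses at most $20/k=\alpha/8$ on its new edge. So whenever $|\bar u_{d_j}-U_j(\theta)|\ge1/10$, the coordinate $\bar u_{d_j}$ moves toward $U_j(\theta)$ at speed at least $\alpha/4$. The target is nonpositive and moves at speed at most $4h\nu\le\alpha/8$. Thus $\bar u_{d_j}\le1/10$ always, and
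$$|\bar u_{d_j}-U_j(\theta)|\le1/10\qquad\text{from time }8h/\alpha\text{ on}.\tag{10}$$

**The victims.** We always have $\dot{\bar u}_{v_j}\le1$, and $\dot{\bar u}_{v_j}\le-\alpha/4$ when $v_j$ is not hit. By (9), it is not hit when $\bar u_{v_j}>1/10+8\xi$, so it never exceeds this level. The coordinate of the spare class always decreases at speed at least $\alpha/4$. For small $\xi$, all these bounds lie strictly inside the region above, so $\bar u$ never leaves it.

After time $8h/\alpha$, (9) and (10) show that $v_j$ can be hit only while $|\theta-j|<1$. Each such window lasts at most $4/\nu$, so $\bar u_{v_j}$ rises by at most $4/\nu$ during it. Between consecutive windows, $\bar u_{v_j}$ falls by at least
$$\frac\alpha4\cdot\frac{N-2}{2\nu}\ge\frac5\nu ,$$
because $N-2\ge k/4$. Once one full gap between windows has passed, we therefore have $\bar u_{v_j}\le3/20-1/\nu\le-h$ at all later times. A turn of the clock takes at most $2N/\nu$. So this bound holds for all victims, and for the spare class, from time
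$$\tau_0=8h/\alpha+4N/\nu .$$

**Late rounds.** In any round from time $\tau_0$ on, choose $j$ with $|\theta-j|\le1/2$. By (10), $u_{d_j}\ge-1/5$. Apart from the three clock classes and at most two drivers, every class has $u_y\le-\log k$. Hence
$$q_{d_j}\ge\frac{e^{-1/5}}{5e^{1/5}+1}>\frac1{10},\qquad q_{v_j}\le\frac1k .$$
Thus $p_{d_j}>1/20$ and $p_{v_j}\le1/k$, so (8) holds strictly. The victim is hit, and $R_{v_j}(f^t)\ge1-3\alpha=1-480/k$. ∎

### B.2 Proof of Proposition 2

Let $G(p)$ be the expected feedback at weights $p$. It is $R(f)$ in part (a) and $L(f)$ in part (b), for $f\in\mathcal M(p)$.

In (a), the minimizer satisfies $f_y\propto p_y\varphi_y$ almost surely, so it predicts the weighted Bayes label. Since there are no ties, $G$ is continuous by dominated convergence. In (b), the unique solution of (1) is positive and continuous in $p$. So $G$ is continuous, and the feedback is bounded on $\{p:p_y\ge\gamma/k\text{ for all }y\}$.

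In both cases, the trained model minimizes the weighted feedback over all models. With $W(p)=\langle p,G(p)\rangle$, this gives
$$W(p')\le\langle p',G(p)\rangle\qquad\text{for all positive }p,p'.\tag{11}$$

Write $p(q)$ for the mixture in step 1, and let $Q^*$ be the set of maximizers of $W(p(q))$ over $\Delta_k$. For $q^*\in Q^*$, Hoeffding's lemma and (11) give
$$\mathbb E\bigl[\mathrm{KL}(q^*\|q^{t+1})\mid\text{past}\bigr]\le\mathrm{KL}(q^*\|q^t)-\frac{\eta_t}{1-\gamma}\bigl(W(p(q^*))-W(p^t)\bigr)+C\eta_t^2$$
for a constant $C$.

The theorem of Robbins & Siegmund (1971) states that if nonnegative adapted sequences satisfy $\mathbb E[Z_{t+1}\mid\text{past}]\le Z_t-a_t+b_t$ with $\sum_tb_t<\infty$, then almost surely $Z_t$ converges and $\sum_ta_t<\infty$. Hence $\mathrm{KL}(q^*\|q^t)$ converges, and $(q^t)$ has a limit point $\bar q\in Q^*$.

Apply this to finitely many points that affinely span $Q^*$. Since $-\sum_yq^*_y\log q^t_y$ is linear in $q^*$, the divergence converges simultaneously for all $q^*\in Q^*$. For $q^*=\bar q$ it tends to zero along a subsequence. Therefore $q^t\to\bar q$.

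Put $\bar p=p(\bar q)$. For a class $y$ and $s\in(0,1)$, let $p_s=\bar p+s(p(e_y)-\bar p)$. By maximality and (11),
$$0\ge W(p_s)-W(\bar p)\ge s\langle p(e_y)-\bar p,G(p_s)\rangle .$$
Dividing by $s$ and letting $s\to0$ gives
$$(1-\gamma)G_y(\bar p)\le\langle p(e_y),G(\bar p)\rangle\le W(\bar p).$$

In (a), $W(\bar p)\le\mathrm{OPT}$, which proves the claim.

In (b), take a model attaining OPT. Mix its one-hot predictions with the uniform distribution, giving the latter weight $1/k$. The resulting model has confidence at least $1-1/k$ on the examples that were not lost, and at least $1/k^2$ on the rest. Hence $W(\bar p)\le1/(k-1)+2\,\mathrm{OPT}\log k$. A lost example has confidence at most $1/2$, so $R_y(f)\le L_y(f)/\log2$ for every model, and the claim follows. ∎
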